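# The Exact Relaxation Range of the Two- and Three-Step SP Iteration and Its Inertial Viscosity Version

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SP iteration composes Mann steps with parameters $\lambda_1,\dots,\lambda_m$, which are normally taken in $[0,1]$. For $m\le3$, this paper determines all constant real parameters that guarantee weak convergence to a fixed point for every nonexpansive mapping with a fixed point on an infinite-dimensional Hilbert space. They are the nonnegative parameters with $\sum_i\lambda_i(1-\lambda_i)\ge0$, other than the vertices of the unit cube. The same set governs strong convergence of the inertial viscosity version for a single mapping. For the two-step algorithm of Janngam et al., which uses a family of mappings, the first parameter must in addition be at most one. Two nonlinear examples mark the limits of these results. In infinite dimensions, any negative parameter admits an unbounded orbit. For every $m\ge91$, the criterion is no longer sufficient for the SP iteration, even in the plane.

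**Keywords:** SP iteration; over-relaxation; viscosity approximation; convex bilevel optimization

**MSC:** 47H09; 47J26; 90C25

## 1. Introduction

In data classification and inverse problems, a convex model often has many minimizers, and a second objective is used to choose among them. This leads to the bilevel problem

$$\min_{x\in S_*}\omega(x),\qquad S_*=\operatorname{argmin}(f+g).\tag{1}$$

Under standard assumptions, $S_*$ is the fixed-point set of a nonexpansive mapping $T$, and a gradient step on $\omega$ is a contraction $S$. Sabach and Shtern [1] used this to solve Equation (1) by Moudafi's viscosity method [2]. Shehu et al. [3] later added an inertial step.

For $\lambda\in\mathbb R$, write $T^{[\lambda]}=(1-\lambda)I+\lambda T$. In 2011, Phuengrattana and Suantai [4] introduced the SP iteration, which has the form

$$x_{n+1}=Rx_n,\qquad R=T^{[\lambda_m]}\cdots T^{[\lambda_1]},\tag{2}$$

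with $m=3$. In 2023, Janngam et al. [5] combined two such steps with inertia and viscosity in their inertial viscosity modified SP algorithm (IVMSPA):

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\alpha_n)y_n+\alpha_nSy_n,\\ w_n=T_n^{[\beta_n]}z_n,\qquad x_{n+1}=T_n^{[\gamma_n]}w_n.\end{cases}\tag{3}$$

They proved strong convergence when $\beta_n$ stays in a compact subset of $(0,1)$ and $\gamma_n\in(0,1)$. Their proof estimates the two Mann steps separately. However, both steps use the same mapping, so a short step might compensate for a long one. We ask how far the parameter range can be enlarged for this reason.

The classical theory of Mann's method [6,7] assumes $\lambda_n\in[0,1]$ and $\sum_n\lambda_n(1-\lambda_n)=\infty$. A recent sharp result on variable relaxation in Douglas–Rachford splitting [8] also keeps each parameter within its one-step bound. The composition rule for conically averaged mappings [9] allows larger parameters. However, its constant $(\beta+\gamma-2\beta\gamma)/(1-\beta\gamma)$, valid for $\beta\gamma<1$, exceeds one when $0<\beta<1<\gamma$, so it does not give convergence of Equation (2).

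Long steps are known to help gradient descent [10,11], but those proofs use function values, which a general nonexpansive mapping does not have. Negative steps are known to help gradient descent–ascent [12]. The closest result that we know is due to Combettes and Madariaga [13]. They admit random relaxation parameters above the classical bound, drawn independently of the current iterate, when the expectation of $\lambda(1-\lambda)$ stays positive (in our normalization). A deterministic cycle has no such independence.

In this paper, we show that the answer for $m\le3$ is the set

$$\Omega_m=\Big\{\lambda\in[0,\infty)^m:\ \sum_{i=1}^m\lambda_i(1-\lambda_i)\ge0\Big\}\setminus\{0,1\}^m.$$

This is the nonnegative part of the closed ball circumscribed about the unit cube, with the vertices removed. A parameter can be as large as $(1+\sqrt2)/2$ for $m=2$ and $(1+\sqrt3)/2$ for $m=3$. In the latter case, two parameters can exceed one simultaneously. Convergence holds in every Hilbert space, while our proof that negative parameters fail uses infinite dimension.

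Section 2 collects the tools. Section 3 states the two characterizations and proves convergence. Section 4 proves necessity and shows that the criterion fails for long cycles. Section 5 treats Equation (1), and Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. All mappings are defined on the whole of $H$. A nonexpansive self-mapping of a closed convex set can be composed with the projection onto that set without changing its fixed points. In proofs, $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1** (see [5]). A sequence $\{T_n\}$ of nonexpansive mappings with $\Gamma=\bigcap_nFix(T_n)\ne\varnothing$ satisfies *condition (Z)* if, whenever $\{u_n\}$ is bounded and $\|u_n-T_nu_n\|\to0$, all weak cluster points of $\{u_n\}$ lie in $\Gamma$.

The condition also applies along subsequences, since the missing terms can be filled with a point of $\Gamma$. A constant sequence with a fixed point satisfies it by the demiclosedness principle.

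For a contraction $S$, there is a unique $x^*=P_\Gamma Sx^*$, and $\langle Sx^*-x^*,v-x^*\rangle\le0$ for all $v\in\Gamma$. We also use Opial's lemma: if $\|v_n-v\|$ converges for each $v\in\Gamma$ and all weak cluster points of $\{v_n\}$ lie in $\Gamma$, then $\{v_n\}$ converges weakly to a point of $\Gamma$. See [14] for these facts.

**Lemma 1** ([15]). *Let $V_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $V_{n+1}\le(1-t_n)V_n+t_nb_n$. Suppose that $\limsup_ib_{n_i}\le0$ along every subsequence with $\liminf_i(V_{n_i+1}-V_{n_i})\ge0$. Then, $V_n\to0$.*

**Lemma 2** (Kirszbraun–Valentine [16]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

For a mapping $T$, put $A=I-T$ and

$$Q(u,v)=\|u-v\|^2-\|Tu-Tv\|^2=2\langle u-v,Au-Av\rangle-\|Au-Av\|^2.$$

Thus, $T$ is nonexpansive exactly when $Q\ge0$, and then $A$ is $2$-Lipschitz.

**Lemma 3.** *Let $T$ be nonexpansive, $x^*\in Fix(T)$ and $\lambda\ge0$. Put $a=Au$, $u'=u-\lambda a$ and $a'=Au'$. Then,*

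$$\|u-x^*\|^2-\|u'-x^*\|^2=\lambda Q(u,x^*)+\lambda(1-\lambda)\|a\|^2,\tag{4}$$

$$\lambda(\|a\|^2-\|a'\|^2)=Q(u,u')+(1-\lambda)\|a-a'\|^2,\tag{5}$$

$$2\lambda\|a\|^2\le\|u-x^*\|\Big(\sqrt{Q(u,x^*)}+(6+8\lambda)\|a-a'\|\Big).\tag{6}$$

**Proof.** Expanding the squares gives Equations (4) and (5), as well as

$$Q(u,x^*)-Q(u',x^*)=2\lambda\|a\|^2+\langle a-a',2(u'-x^*)-a-a'\rangle.$$

With $r=\|u-x^*\|$, we have $\|a\|\le2r$, $\|u'-x^*\|\le(1+2\lambda)r$ and $\|a'\|\le2(1+2\lambda)r$. Since $Q(u,x^*)\le r^2$ and $Q(u',x^*)\ge0$, Equation (6) follows. $\square$

## 3. Proposed Method

We study the following $m$-step form of the IVMSPA, with real relaxation parameters. Here, $S$ is a $k$-contraction, $0<k<1$, and the control sequences satisfy the conditions of [5]:

- (A1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (A2) $\tau_n>0$ and $\tau_n\to0$.

> **Algorithm 1** The IVMSPA with Real Relaxation Parameters
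>
> **Initialization:** Choose $x_0,x_1\in H$. Put $p_1=1$ and $p_{n+1}=(1+\sqrt{1+4p_n^2})/2$.
>
> **Step 1.** For $n\ge1$, set
> $$\theta_n=\min\Big\{\frac{p_n-1}{p_{n+1}},\frac{\alpha_n\tau_n}{\|x_n-x_{n-1}\|}\Big\},$$
> omitting the second entry if $x_n=x_{n-1}$.
>
> **Step 2.** Define $y_n,z_n$ as in Equation (3) and set $x_{n+1}=T_n^{[\lambda_m]}\cdots T_n^{[\lambda_1]}z_n$.

Our first theorem concerns a single mapping.

**Theorem 1.** *Let $H$ be infinite-dimensional, $m\le3$ and $\lambda\in\mathbb R^m$. The following are equivalent:*

*(a) $\lambda\in\Omega_m$.*

*(b) For every nonexpansive $T$ with a fixed point, every sequence generated by Equation (2) converges weakly to a fixed point of $T$.*

*(c) For every such $T$, every contraction $S$ and all control sequences satisfying (A1) and (A2), every sequence generated by Algorithm 1 with $T_n=T$ converges strongly to $x^*=P_{Fix(T)}Sx^*$.*

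*Moreover, (a) implies (b) and (c) in every real Hilbert space.*

For families, the order of the steps matters. Put $\Omega^Z=\{(\beta,\gamma)\in\Omega_2:\beta\le1\}$.

**Theorem 2.** *Let $\{T_n\}$ satisfy condition (Z), let (A1) and (A2) hold, and let $\theta_n$ be as in Algorithm 1. If $(\beta_n,\gamma_n)$ stays in a compact subset of $\Omega^Z$, then the sequence in Equation (3) converges strongly to $x^*=P_\Gamma Sx^*$.*

*Conversely, let $H$ be infinite-dimensional. For each constant pair $(\beta,\gamma)\in\mathbb R^2\setminus\Omega^Z$, this conclusion fails for some data satisfying all the other hypotheses.*

The parameters in [5, Theorem 1] lie in rectangles $[a_1,a_2]\times[0,1]$ with $0<a_1\le a_2<1$. These are compact subsets of $\Omega^Z$, so Theorem 2 contains that result.

We prove the convergence assertions in this section and the converses in Section 4. From now on,

$$D_i=\lambda_i(1-\lambda_i),\qquad D=\sum_{i=1}^mD_i.$$

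The main step is the next lemma. Its proof takes a nonnegative combination of the inequalities $Q\ge0$, a technique familiar from performance estimation [17].

**Lemma 4.** *Let $m\le3$ and let $\lambda\in\Omega_m$ have no zero entry. After a cyclic permutation of $\lambda$, we have $\lambda_1\ne1$, and there is $K=K(\lambda)\ge0$ with the following property. If $T$ is nonexpansive, $a_i=Au_i$ and $u_{i+1}=u_i-\lambda_ia_i$, then*

$$\sum_{i=1}^mD_i\|a_i\|^2+K\big(\|a_1\|^2-\|a_{m+1}\|^2\big)\ge(1-\lambda_1)^2\|a_1-a_2\|^2.\tag{7}$$

**Proof.** Some entry lies in $(0,1)$, because $D\ge0$ and $\lambda$ is not a vertex. A cyclic permutation therefore leads to one of two cases:

- (I) $\lambda_1<1$, and $\lambda_i\le1$ for all $i<m$;
- (II) $m=3$, $\lambda_1>1$, $\lambda_2\ge1$ and $\lambda_3<1$.

Indeed, place an entry from $(0,1)$ first. If (I) fails, then $m=3$ and $\lambda_2>1$. In that event, start the cycle at $\lambda_3$ if $\lambda_3<1$, and at $\lambda_2$ otherwise.

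In case (I), Equation (5) gives $\|a_1\|\ge\dots\ge\|a_m\|$. Since $D\ge0$ and $D_i\ge0$ for $i<m$,

$$\sum_iD_i\|a_i\|^2\ge D_1(\|a_1\|^2-\|a_2\|^2)\ge(1-\lambda_1)^2\|a_1-a_2\|^2.$$

Thus, $K=0$ works.

In case (II), write $\lambda=(1+r,1+s,b)$ with $r>0$ and $s\ge0$. The condition $D\ge0$ reads

$$B:=r+s+r^2+s^2=-D_1-D_2\le b(1-b).\tag{8}$$

In particular, $r+s<\min\{b,1/4\}$. Put

$$\xi_i=\frac{a_i-a_{i+1}}{\lambda_i},\qquad X_i=\|\xi_i\|^2,\qquad Y_{ij}=\|\xi_i-\xi_j\|^2.$$

For $1\le i<j\le4$, define

$$t_{ij}=\lambda_i+\dots+\lambda_{j-1},\qquad P_{ij}=\|a_i\|^2-\|a_j\|^2-\frac{Q(u_i,u_j)}{t_{ij}}.$$

Since $a_i-a_j=\sum_{l=i}^{j-1}\lambda_l\xi_l$ and $u_i-u_j=t_{ij}a_j+\sum_{l=i}^{j-1}t_{i,l+1}\lambda_l\xi_l$, we have

$$t_{ij}P_{ij}=\Big\langle\sum_{l=i}^{j-1}\lambda_l\xi_l,\ \sum_{l=i}^{j-1}(1+t_{ij}-2t_{i,l+1})\lambda_l\xi_l\Big\rangle.$$

Substituting $2\langle\xi_i,\xi_j\rangle=X_i+X_j-Y_{ij}$ gives

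$$P_{i,i+1}=D_iX_i,$$

$$P_{i,i+2}=D_iX_i+D_{i+1}X_{i+1}+\frac{\lambda_i\lambda_{i+1}}{t_{i,i+2}}\big[\lambda_i(X_i-X_{i+1})+(\lambda_i-1)Y_{i,i+1}\big],$$

$$\begin{aligned}P_{14}=\sum_{i=1}^3D_iX_i+\frac1{t_{14}}\big[&\lambda_1e(X_1-X_2)+bh(X_2-X_3)-\lambda_1\lambda_2(b-r)Y_{12}\\&+\lambda_1brY_{13}+\lambda_2b(1+r+s)Y_{23}\big],\end{aligned}$$

where $e=\lambda_1\lambda_2+b(\lambda_1+\lambda_2)$ and $h=\lambda_1^2+\lambda_1\lambda_2+\lambda_2^2$.

Next, set

$$M=\lambda_1\lambda_2+r(\lambda_1+\lambda_2),\qquad N=sM+r(\lambda_1^2-r\lambda_2)=B+E,$$

where $E=3rs+2rs^2+r^3$. Define the positive weights

$$w_1=\frac{r(b-r)t_{13}}{bM},\qquad w_2=\frac{Nt_{24}}{\lambda_2bM},\qquad w_3=\frac{r^2t_{14}}{bM},$$

and let $w_0=1-w_1-w_2-w_3$.

We claim that $w_0>0$. We have $E\le\frac34(r+s)^2+(r+s)^3<b^2$. Hence, Equation (8) gives $N<b$ and $N/b\le1-b+E/(r+s)$. It follows that

$$\begin{aligned}Mw_0&=\lambda_1\lambda_2-r^2-\frac Nb-\frac N{\lambda_2}>r+s+rs-r^2-\frac E{r+s}\\&=\frac{r^2-rs+s^2-rs^2-2r^3}{r+s}\ge\frac{r^2(\frac12-2r)+s^2(\frac12-r)}{r+s}\ge0.\end{aligned}$$

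Consider the convex combination

$$P=w_0(P_{12}+P_{23}+P_{34})+w_1(P_{13}+P_{34})+w_2(P_{12}+P_{24})+w_3P_{14}.$$

Each of its four sums contains $\sum_iD_iX_i$. In the remaining terms, the coefficients of $X_1-X_2$ and $X_2-X_3$ are, respectively,

$$\frac{r(b-r)\lambda_1^2\lambda_2+r^2\lambda_1e}{bM}=-D_1,\qquad\frac{\lambda_2N+r^2h}{M}=-D_1-D_2.$$

The coefficient of $Y_{12}$ is zero, and those of $Y_{13}$ and $Y_{23}$ are nonnegative. Therefore, $P\ge DX_3\ge0$.

Let $q_i=Q(u_i,u_{i+1})/\lambda_i\ge0$. By the definition of $P_{ij}$, the inequality $P\ge0$ implies

$$\|a_1\|^2-\|a_4\|^2\ge w_0(q_1+q_2).$$

On the other hand, $\|a_i\|^2-\|a_{i+1}\|^2=q_i+D_iX_i$ and $D_1,D_2\le0$. Thus,

$$\begin{aligned}\sum_iD_i\|a_i\|^2&=D\|a_3\|^2+D_1(q_1+D_1X_1)+(D_1+D_2)(q_2+D_2X_2)\\&\ge D_1^2X_1-B(q_1+q_2).\end{aligned}$$

Since $D_1^2X_1=(1-\lambda_1)^2\|a_1-a_2\|^2$, Equation (7) holds with $K=B/w_0$. $\square$

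The viscosity step may occur in the middle of the cycle selected by Lemma 4. To handle this, delete the zero parameters and factor $R=R''R'$ so that $R'R''$ performs the steps in the order of Lemma 4. Here, $R''$ contains at least one step, while $R'$ may be the identity. For $x^*\in Fix(T)$, put

$$V(v)=\|v-x^*\|^2+K\|Av\|^2.$$

**Lemma 5.** *Let $m\le3$, $\lambda\in\Omega_m$, $v,z\in H$ and $x=R''v$. Then, $\|x-v\|\le C\|Av\|$ and*

$$V(R'z)\le V(v)-c\frac{\|Av\|^4}{V(v)}+\|z-x^*\|^2-\|x-x^*\|^2+C\|z-x\|\big(\|Av\|+\|z-x\|\big).\tag{9}$$

*The constants depend only on $\lambda$, and $0/0$ is read as $0$.*

**Proof.** Number the parameters as in Lemma 4, and let $u_i,a_i$ be as there with $u_1=v$. Since $A$ is Lipschitz, $\|a_i\|\le C\|Av\|$ for all $i$. This proves the first assertion.

Run the same cycle again, but replace $x$ by $z$ after the steps of $R''$. Let $\tilde a_i$ be the residual used in step $i$, and put $\tilde a_{m+1}=AR'z$. Then, $\|\tilde a_i-a_i\|\le C\|z-x\|$. Summing Equation (4) gives

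$$\|R'z-x^*\|^2\le\|v-x^*\|^2+\|z-x^*\|^2-\|x-x^*\|^2-\lambda_1Q(v,x^*)-\sum_iD_i\|\tilde a_i\|^2.$$

Add $K\|\tilde a_{m+1}\|^2$ to both sides. Replacing each $\tilde a_i$ on the right by $a_i$ costs at most the last term of Equation (9). We then apply Equation (7) and the following consequence of Equation (6):

$$\lambda_1Q(v,x^*)+(1-\lambda_1)^2\|a_1-a_2\|^2\ge c\,\frac{\|Av\|^4}{V(v)}.\qquad\square$$

We also record the effect of the inertial viscosity step. Since $\|y_n-x_n\|\le\alpha_n\tau_n$, the vector $z_n-x_n$ differs from $\alpha_n(Sx_n-x_n)$ by at most $\alpha_n\tau_n$. Hence,

$$\|z_n-x_n\|\le C\alpha_n(1+\|x_n-x^*\|).\tag{10}$$

Put $\mu=1-k$. Expanding the square gives

$$\|z_n-x^*\|^2\le(1-2\mu\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle Sx^*-x^*,x_n-x^*\rangle+\alpha_n\varepsilon_n(1+\|x_n-x^*\|^2),\tag{11}$$

where $\varepsilon_n=C(\alpha_n+\tau_n)\to0$.

**Proof of Theorem 1, (a) ⇒ (b).** Put $v_n=R'x_n$ and apply Lemma 5 with $v=v_n$ and $z=x=x_{n+1}$. For each $x^*\in Fix(T)$, the sequence $V(v_n)$ is nonincreasing and $\sum_n\|Av_n\|^4<\infty$. Thus, $Av_n\to0$ and $\|v_n-x^*\|$ converges. By demiclosedness and Opial's lemma, $v_n$ converges weakly to a fixed point. Finally, $\|x_{n+1}-v_n\|\le C\|Av_n\|\to0$. $\square$

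**Proof of Theorem 1, (a) ⇒ (c).** For $n\ge2$, put $v_n=R'z_{n-1}$, $V_n=V(v_n)$ and $e_n=\|Av_n\|\le2\sqrt{V_n}$. Then, $x_n=R''v_n$, so

$$\|x_n-v_n\|\le Ce_n,\qquad\big|\|x_n-x^*\|^2-V_n\big|\le Ce_n\sqrt{V_n}.$$

Equations (9)–(11) give

$$V_{n+1}\le(1-2\mu\alpha_n)V_n-c\frac{e_n^4}{V_n}+\alpha_nB_n,\tag{12}$$

where

$$B_n=2\langle Sx^*-x^*,v_n-x^*\rangle+Ce_n(1+\sqrt{V_n})+C\varepsilon_n(1+V_n).$$

Since $e_n\sqrt{V_n}=V_n^{3/4}(e_n^4/V_n)^{1/4}$, Young's inequality gives $B_n\le\mu V_n+C+Ce_n^4/V_n$ for large $n$. As $\alpha_n\to0$, we eventually have $V_{n+1}\le(1-\mu\alpha_n)V_n+C\alpha_n$. Hence, $\{V_n\}$ and $\{B_n\}$ are bounded.

Suppose that $\liminf_i(V_{n_i+1}-V_{n_i})\ge0$. Equation (12) forces $e_{n_i}\to0$. All weak cluster points of $\{v_{n_i}\}$ are then fixed points, so $\limsup_iB_{n_i}\le0$. Lemma 1, applied from a large index on, gives $V_n\to0$. Therefore, $x_n\to x^*$. $\square$

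**Proof of convergence in Theorem 2.** Put $a_n=z_n-T_nz_n$, $b_n=w_n-T_nw_n$, $U_n=\|z_n-x^*\|^2$ and $\Delta_n=U_n-\|x_{n+1}-x^*\|^2$. Let $Q_n$ correspond to $T_n$, and write $D(\beta,\gamma)=\beta(1-\beta)+\gamma(1-\gamma)$. Equations (4) and (5) give

$$\Delta_n\ge\beta_nQ_n(z_n,x^*)+D(\beta_n,\gamma_n)\|b_n\|^2+(1-\beta_n)^2\|a_n-b_n\|^2\ge0.\tag{13}$$

By Equation (11),

$$U_{n+1}\le(1-2\mu\alpha_{n+1})(U_n-\Delta_n)+\alpha_{n+1}B_n,$$

where $B_n=2\langle Sx^*-x^*,x_{n+1}-x^*\rangle+\varepsilon_{n+1}(1+U_n)$. Eventually $B_n\le\mu U_n+C$, so all these sequences are bounded.

Suppose that $\liminf_i(U_{n_i+1}-U_{n_i})\ge0$. Then, $\Delta_{n_i}\to0$. We claim that $b_{n_i}\to0$. By compactness, it suffices to prove this when the parameters converge along the subsequence to some $(\beta,\gamma)\in\Omega^Z$.

If $D(\beta,\gamma)>0$, the claim follows from Equation (13). Otherwise, $0<\beta<1$, because the vertices are excluded. Equation (13) then gives $Q_{n_i}(z_{n_i},x^*)\to0$ and $a_{n_i}-b_{n_i}\to0$, and Equation (6) proves the claim.

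Now, $x_{n_i+1}-w_{n_i}\to0$, and condition (Z) gives $\limsup_iB_{n_i}\le0$. Lemma 1 yields $U_n\to0$, and hence $x_n\to x^*$. $\square$

## 4. Sharpness of the Parameter Range

We begin with three elementary examples. They live in $\mathbb R$ or $\mathbb C=\mathbb R^2$ and transfer to $H$ by composition with an orthogonal projection.

**Example 1** (outside the ball). Suppose that $D<0$. Let $Tx=e^{\mathrm i\varphi}x$ and $\upsilon=|1-e^{\mathrm i\varphi}|^2$. Then, $R$ is multiplication by a number of modulus $\varrho$, where

$$\varrho^2=\prod_i(1-D_i\upsilon)=1-D\upsilon+O(\upsilon^2).\tag{14}$$

For small $\varphi>0$, we have $\varrho>1$, so every nonzero orbit of Equation (2) tends to infinity. For Algorithm 1, take $S=kI$ with $k\varrho>1$. Then, $|x_{n+1}|\ge k\varrho(|x_n|-\sup_j\tau_j)$, and $|x_n|\to\infty$ if $|x_1|$ is large.

**Example 2** (the vertices). Let $\lambda\in\{0,1\}^m$ and $T=-I$ on $\mathbb R$. Then, $R=\pm I$, so no nonzero orbit converges to the fixed point $0$.

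For Algorithm 1, we use irregular weights, which are a known obstruction for Halpern's method [18]. Take $S\equiv1$, with $\alpha_n=1/n$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. The iterates are bounded, and

$$x_{n+2}-1=(1-1/n)(x_n-1)+o(1/n)$$

for even $n$. Thus, $x_{2n}\to1\ne0$.

**Example 3** (a long first step for a family). Let $\beta>1$ and $\gamma\in\mathbb R$. Choose $\epsilon,k\in(0,1)$ with $k\varrho>1$, where $\varrho=(2\beta-1)(1-\gamma\epsilon)$. Put $S=kI$ and

$$T_nx=\begin{cases}-x&\text{if }(-1)^nx\ge0,\\(1-\epsilon)x&\text{otherwise.}\end{cases}$$

Since $|x-T_nx|\ge\epsilon|x|$, condition (Z) holds with $\Gamma=\{0\}$. If $(-1)^nz_n>0$, then $x_{n+1}=-\varrho z_n$. Therefore, $(-1)^nx_n\to\infty$ when $-x_1$ is large.

Linear mappings give no further obstruction to Equation (2).

**Remark 1.** Let $\lambda\in\mathbb R^m\setminus\{0,1\}^m$ satisfy $D\ge0$, with negative entries allowed. Put $p(z)=\prod_i(1-\lambda_i+\lambda_iz)$. Equation (14), the arithmetic–geometric mean inequality and the maximum principle give $|p|<1$ on the closed unit disk except at $z=1$. If $T$ is linear and nonexpansive, von Neumann's inequality gives $\|R^n\|\le1$ and $\|R^n(I-T)\|\to0$. Since $H=Fix(T)\oplus\overline{\operatorname{ran}}(I-T)$, every orbit converges strongly to a fixed point.

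The next theorem therefore requires a nonlinear construction. Slowly moving curves in infinite dimensions are a classical source of counterexamples to strong convergence [19,20]. Here, the deceleration of the curve leaves enough room in the inequalities $Q\ge0$ for the negative step to push the orbit outward.

**Theorem 3.** *Let $H$ be infinite-dimensional, let $m$ be arbitrary, and let $\lambda\in\mathbb R^m$ have a negative entry.*

*(i) There is a nonexpansive $T$ with $T0=0$ for which an orbit of Equation (2) satisfies $\|x_n\|\to\infty$.*

*(ii) Suppose that (A1) and (A2) hold with $\alpha_n=O(1/n)$ and $\tau_n=O(1/n)$. Then, there are a nonexpansive $T$ with $T0=0$, a contraction $S=kI$ and starting points for which Algorithm 1 with $T_n=T$ satisfies $\|x_n\|\to\infty$.*

The sequences $\alpha_n$ and $\tau_n$ used in the experiments of [5] satisfy the assumption in (ii).

**Proof.** Delete the zero entries. By Example 1, we may assume that $D\ge0$, and then $\Lambda:=\sum_i\lambda_i\ge\sum_i\lambda_i^2>0$.

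Extend $\lambda_j$ periodically and put $t_{j+1}=t_j+\lambda_j$, where $t_1$ will be large. Since $t_{j+m}=t_j+\Lambda$, we have $|j-l|\le C(1+|t_j-t_l|)$. Moreover, every nonzero difference $|t_j-t_l|$ is at least some $d_0>0$.

Because one parameter is negative, there is an $m$-periodic sequence $g_j\ge1$ such that

$$\sum_{j=1}^m\lambda_jg_j=-\Lambda.\tag{15}$$

We shall choose a small $\delta>0$ and then a large $t_1$. The constants below are independent of these choices.

*Step 1. A sequence that separates equal times.* We construct bounded sequences $U_j,W_j\in\mathbb C$ with $U_{j+1}=U_j-\lambda_jW_j$ and

$$2\langle U_j-U_l,W_j-W_l\rangle-|W_j-W_l|^2\ge c\quad\text{whenever }j\ne l,\ t_j=t_l.\tag{16}$$

Put $W_j^0=e^{\mathrm i\xi(t_j-t_1)}$. For $j<l$ with $t_j=t_l$, consider $F_{jl}=\sum_{i=j}^{l-1}\lambda_iW_i^0$. At the largest of the times $t_j,\dots,t_{l-1}$, every outgoing step $\lambda_i$ is negative. Hence, $F_{jl}$ is a nonzero exponential sum in $\xi$.

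Up to shifts by $m$, there are only finitely many such pairs. We can thus fix $\xi\in\mathbb R$ so that all $F_{jl}\ne0$ and $\zeta:=e^{\mathrm i\xi\Lambda}\ne1$.

For a sequence with $W_{j+m}=\zeta W_j$, define

$$(JW)_j=\frac1{1-\zeta}\sum_{i=j}^{j+m-1}\lambda_iW_i.$$

Then, $(JW)_{j+m}=\zeta(JW)_j$ and $(JW)_{j+1}=(JW)_j-\lambda_jW_j$. Take $W=W^0+\epsilon JW^0$ and $U=JW$. For the pairs in question, $W_j-W_l=\epsilon F_{jl}$ and $U_j-U_l=F_{jl}+O(\epsilon)$. A small fixed $\epsilon>0$ gives Equation (16).

*Step 2. The orbit.* Fix a smooth, even, nonnegative function $\phi$ that is nonincreasing on $[0,\infty)$, is supported in $[-\frac12,\frac12]$ and has $L^2$ norm one. Put

$$h(\psi)=\phi(\cdot-\psi),\qquad G(x)=\langle h(0),h(x)\rangle.$$

The derivative $h'(\psi)$ is orthogonal to $h(\psi)$ and $h''(\psi)$. The function $G$ is even and nonincreasing on $[0,\infty)$, as one sees by writing $\phi$ as a mixture of indicators of centered intervals. Also, $G(0)=1$ and $G''(0)<0$. Hence, for some $\bar x>0$,

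$$-G'(x)\ge cx\quad(0\le x\le\bar x),\qquad1-G(x)\ge cx^2\quad(|x|\le2).\tag{17}$$

Let $\nu(t)=(\delta^5/t)^{1/2}$ and $\nu_j=\nu(t_j)$. Starting from $\psi_1=0$ and any $\rho_1>0$, define

$$\psi_{j+1}=\psi_j+\lambda_j\nu_j,\qquad\rho_{j+1}=\rho_j\Big(1-\frac{\delta^4\lambda_jg_j}{t_j}\Big).$$

By Equation (15), $\rho_{j+m}/\rho_j=1+\delta^4\Lambda/t_j+O(t_j^{-2})$. For large $t_1$, it follows that $\rho_j\ge\rho_1/2$ and $\rho_j\to\infty$.

Identify $L^2(\mathbb R)\oplus\mathbb C$ with a subspace of $H$. With $h_j=h(\psi_j)$ and $h_j'=h'(\psi_j)$, put

$$u_j=\rho_j\Big(h_j,\frac{\delta^3U_j}{t_j}\Big),\qquad a_j=\frac{u_j-u_{j+1}}{\lambda_j}.$$

These vectors have the form

$$\begin{aligned}u_j&=\rho_j\Big(h_j+f_j,\ \frac{\delta^3U_j+O(\delta^4)}{t_j}\Big),\\a_j&=\rho_j\Big(-\nu_jh_j'+\frac{\delta^4g_j}{t_j}h_j+e_j,\ \frac{\delta^3W_j+O(\delta^4)}{t_j}\Big),\end{aligned}\tag{18}$$

where $e_j,f_j$ are supported in $[\psi_j-1,\psi_j+1]$ and

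$$\|e_j\|+\|f_j\|\le\frac{C\delta^5}{t_j},\qquad|\langle e_j,h_j'\rangle|\le\frac{C\delta^4\nu_j}{t_j}.\tag{19}$$

Indeed, $f_j=0$, and Taylor's formula gives $e_j=-\frac12\lambda_j\nu_j^2h''(\psi_j)+O(\delta^4\nu_j/t_j)$. We retain $f_j$ for use in part (ii).

Put $u_0=a_0=0$. In the next two steps, we use only Equations (18) and (19) and the support condition to prove that

$$Q_{jl}:=2\langle u_j-u_l,a_j-a_l\rangle-\|a_j-a_l\|^2\ge0\qquad(j,l\ge0).\tag{20}$$

*Step 3. The origin and distant pairs.* For small $\delta$,

$$Q_{j0}=\frac{\rho_j^2}{t_j}\big(2\delta^4g_j+O(\delta^5)\big)\ge\frac{\delta^4\rho_j^2}{t_j}.$$

If $|\psi_j-\psi_l|>2$, the $L^2$ components at the two indices have disjoint supports. Therefore,

$$Q_{jl}\ge Q_{j0}+Q_{l0}-\frac{C\delta^6\rho_j\rho_l}{t_jt_l}\ge0.$$

*Step 4. Nearby pairs.* Let $j\ne l$ and $|\psi_j-\psi_l|\le2$. Label the indices so that $d=t_l-t_j\ge0$. Write $t=t_j$ and $x=\psi_l-\psi_j$, and normalize $\rho_j=1$.

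Each increment $\lambda_i\nu_i$ differs from $\int_{t_i}^{t_{i+1}}\nu$ by $O(\nu_i/t_i)$. Summing these errors gives

$$\Big|x-\int_t^{t+d}\nu\Big|\le C\nu_j\min\Big\{1,\frac{1+d}t\Big\}.$$

For large $t_1$, the integral is at most $3$. Since $\nu\ge\nu_j/\sqrt2$ on $[t,2t]$, we obtain $d\le5/\nu_j\le t$. Consequently,

$$|x|\le C\nu_j(1+d),\qquad|\rho_l-1|\le\frac{C\delta^4(1+d)}t,\qquad\frac{c\nu_jd}t\le\nu_j-\nu_l\le\frac{C\nu_jd}t.$$

If $d>0$, then $d\ge d_0$ and $\nu_jd/2\le x\le2\nu_jd$.

Use hats for the $L^2$ components, and put

$$\mathcal E=\frac{\delta^{10}d^2+\delta^8(1+d)}{t^2}.$$

Take $t_1$ so large that every $\nu_i\le\delta^5$. Then,

$$\|\hat a_j-\hat a_l\|\le C\Big(\nu_j|x|+\frac{\nu_j(1+d)}t+\frac{\delta^4}t\Big)\le\frac{C(\delta^5d+\delta^4)}t.$$

Thus, $\|\hat a_j-\hat a_l\|^2$ and $\langle f_j-\rho_lf_l,\hat a_j-\hat a_l\rangle$ are both $O(\mathcal E)$.

It remains to estimate $\langle h_j-\rho_lh_l,\hat a_j-\hat a_l\rangle$. The terms containing $h'$ contribute exactly

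$$\rho_l(\nu_j-\nu_l)(-G'(x)).$$

The other terms of $\hat a_j$ and $\hat a_l$ have norm $O(\delta^4/t)$. When pairing with them, we may replace $h_j-\rho_lh_l$ by $h_j-h_l$ at a cost $O(\mathcal E)$. The terms containing $g_j$ and $g_l$ then contribute at least $\delta^4(1-G(x))/t$. Finally,

$$|\langle h_j-h_l,e_j\rangle|\le|x|\,|\langle h_j',e_j\rangle|+Cx^2\|e_j\|\le C\mathcal E,$$

and likewise for $e_l$. The $L^2$ part of $Q_{jl}$ is therefore at least

$$2\rho_l(\nu_j-\nu_l)(-G'(x))+\frac{2\delta^4}t(1-G(x))-C\mathcal E.$$

The first two terms are nonnegative. The $\mathbb C$ part of $Q_{jl}$ is always at least $-C\delta^6/t^2$. There are three cases.

- If $d=0$, Equation (16) gives $t^2Q_{jl}\ge c\delta^6-C\delta^7$.
- If $d\ge d_0$ and $x\le\bar x$, the first bound in Equation (17) gives $t^2Q_{jl}\ge(c\delta^5-C\delta^6)d^2$.
- If $d\ge d_0$ and $x>\bar x$, the second bound gives $t^2Q_{jl}\ge(c\delta^9-C\delta^{10})d^2-C\delta^6(1+d)$.

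Choose $\delta$ so small that the three expressions $c\delta^6-C\delta^7$, $c\delta^5-C\delta^6$ and $c\delta^9-C\delta^{10}$ are positive. In the last case, $d\ge\bar x/(2\nu_j)$, so a large $t_1$ makes that bound positive as well. This proves Equation (20).

By Equation (20), the assignment $Tu_j=u_j-a_j$, $j\ge0$, is well defined and nonexpansive. Extend it to $H$ by Lemma 2. Then, $T0=0$ and $T^{[\lambda_j]}u_j=u_{j+1}$ for $j\ge1$. Since $\|u_j\|\ge\rho_j\to\infty$, part (i) follows.

*Step 5. Inertia and viscosity.* Prescribe $x_n=u_{(n-1)m+1}$ and $x_0=x_1$. Take $S=kI$ and compute $y_n,z_n$ from Algorithm 1. Then,

$$\pi_n:=z_n-x_n=-(1-k)\alpha_nx_n+(1-(1-k)\alpha_n)(y_n-x_n).$$

At each index $j=(n-1)m+1$, replace the pair $(u_j,a_j)$ by $(z_n,a_j+\pi_n/\lambda_1)$.

Given any $\epsilon'>0$, the assumptions in (ii) allow us to choose $k$ close to one and $\rho_1$ large so that, for all $n$,

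$$(1-k)\alpha_n\le\frac{\epsilon'}{t_j},\qquad\alpha_n\tau_n\le\frac{\epsilon'\rho_j}{t_j^2}.$$

The first term of $\pi_n$ has norm at most $C\epsilon'\rho_j/t_j$. Its $L^2$ component is a multiple of $h_j$, and hence is orthogonal to $h_j'$. The second term has norm at most $\epsilon'\rho_j/t_j^2$. Its $L^2$ component is supported in $[\psi_j-1,\psi_j+1]$, since the term is a multiple of $x_n-x_{n-1}$.

For sufficiently small $\epsilon'$, the modified pairs therefore satisfy Equations (18) and (19) with the constants increased by at most one. We may assume that $\delta$ and $t_1$ were chosen for these larger constants. Steps 3 and 4 and Lemma 2 again give a nonexpansive $T$ with $T0=0$. By construction, $Rz_n=x_{n+1}$. This proves (ii). $\square$

**Completion of the proofs of Theorems 1 and 2.** A point outside $\Omega_m$ has $D<0$, is a vertex, or has a negative entry. Examples 1 and 2 and Theorem 3 show that both (b) and (c) of Theorem 1 fail in each case. Constant families satisfy condition (Z), so the same examples apply to Theorem 2. Example 3 excludes the remaining pairs, which have $\beta>1$. $\square$

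In view of Remark 1 and the result for random parameters [13], one might expect Theorem 1 to hold for every $m$. It does not.

**Theorem 4.** *For every $m\ge91$, there are positive parameters with $D>0$ and a nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with a fixed point such that $R0=0$ but $T0\ne0$.*

**Proof.** Write $x_\pm=\max\{\pm x,0\}$ and define

$$T(x,y)=\Big(\sqrt{x_+^2+y^2}-1,\ x_-\Big).$$

The mapping $(x,y)\mapsto(x_+,y,x_-)$ and the Euclidean norm are nonexpansive, so $T$ is nonexpansive. It fixes $(-\frac12,\frac12)$, while $T0=(-1,0)$.

Four steps with parameters $2,2,\frac52,1$ give

$$(0,0)\mapsto(-2,0)\mapsto(0,4)\mapsto(\tfrac{15}2,-6)\mapsto(\ell,0),\qquad\ell=\tfrac32\sqrt{41}-1.$$

For $x\ge0$, we have $T(x,0)=(x-1,0)$. Thus, $m-4$ further steps with parameter $\ell/(m-4)$ return the orbit to the origin. Since $8.604<\ell<8.605$,

$$D=\ell-\frac{31}4-\frac{\ell^2}{m-4}>0.854-\frac{74.05}{87}>0.\qquad\square$$

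## 5. Applications with Bilevel Optimization Problems

We return to Equation (1) under the following assumptions:

- $f:H\to\mathbb R$ is convex with an $L_f$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $S_*\ne\varnothing$;
- $\omega:H\to\mathbb R$ is $\sigma$-strongly convex with an $L_\omega$-Lipschitz gradient.

Fix step sizes $c\in(0,2/L_f)$ and $s\in(0,2/(L_\omega+\sigma))$. Put

$$T=\operatorname{prox}_{cg}(I-c\nabla f),\qquad S=I-s\nabla\omega,\qquad\kappa=\frac2{4-cL_f}.$$

For $m=2$, Algorithm 1 with these mappings is the bilevel method of [5] with constant step size and constant relaxation parameters.

**Corollary 1.** *Let $m\le3$ and $\kappa\lambda\in\Omega_m$, and let (A1) and (A2) hold. Then, Algorithm 1 with $T_n=T$ converges strongly to the solution of Equation (1).*

**Proof.** The mapping $S$ is a contraction [1]. The forward–backward mapping has the form $T=(1-\kappa)I+\kappa N$, where $N$ is nonexpansive and $Fix(N)=S_*$ [14]. Hence, $T^{[\lambda_i]}=N^{[\kappa\lambda_i]}$.

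Theorem 1, applied to $N$, gives $x_n\to x^*=P_{S_*}(x^*-s\nabla\omega(x^*))$. This identity is the optimality condition for Equation (1). $\square$

For the step size $c=1/L_f$ used in the classification experiments of [5], the corollary admits every pair

$$\beta,\gamma\ge0,\qquad2(\beta^2+\gamma^2)\le3(\beta+\gamma),\qquad(\beta,\gamma)\notin\{0,\tfrac32\}^2.$$

Either parameter can thus reach $\frac34(1+\sqrt2)\approx1.81$, beyond the one-step bound $3/2$ given by averagedness. We do not claim that this region is maximal for forward–backward mappings.

## 6. Conclusions

We determined the exact range of constant relaxation parameters for the SP iteration with at most three steps, and for its inertial viscosity version, on infinite-dimensional Hilbert spaces. We also determined the exact range for the two-step IVMSPA under condition (Z). In that setting, no further constant pair can be added to the range in Theorem 2. These results concern convergence and make no claim about speed.

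Two questions remain open. The first is whether $\Omega_m$ still guarantees convergence of the SP iteration for $4\le m\le90$. The second is whether negative parameters can be admissible in a fixed finite dimension.
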